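\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\scalpr}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Second-Order Invex Problems\\ Are Convex Almost Everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth nondegenerate vector problems with inequality constraints. We prove that such a problem is second-order KT-invex if and only if, after a closed set of measure zero is removed, it splits into finitely many convex problems, each containing a global solution of every weighting problem. The objective functions are not changed. For one objective, and for two objectives under strict complementarity, the pieces are convex in the ordinary sense in suitable coordinates. For two objectives they are always convex with respect to a Riemannian metric, and for any number of objectives with respect to an affine connection. The removed set can be taken empty exactly when the problem is KT-invex. We also construct a nondegenerate KT-invex problem with three objectives which no coordinates and no Riemannian metric make convex.
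\end{abstract}

\section{Introduction}
\label{s1}

A convex problem written in curvilinear coordinates is usually no longer convex, but its Kuhn-Tucker (KT) points remain optimal. This observation gave the name ``invex'' \cite{cra81} to the functions of Hanson \cite{han81}. It also raises the question whether invexity is anything more than convexity in disguise.

We examine this question for the vector problem
\medskip

Minimize$\quad f(x)\quad$subject to$\quad x\in X,\; g(x)\le 0$.\hfill (P)
\medskip

\noindent
Here $X$ is an open subset of $\R^s$ or, more generally, a smooth manifold of dimension $s$, and the maps $f:X\to\R^n$, $g:X\to\R^m$ are of class $C^\infty$. We assume that the feasible set $S$ is nonempty and that all sets $\{x\in S\mid f_i(x)\le c\}$ are compact. To each $\lambda$ in the simplex $\Lambda=\{\lambda\in\R^n\mid\lambda\ge0,\ \sum_i\lambda_i=1\}$ there corresponds the weighting problem
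\medskip

Minimize$\quad\scalpr{\lambda}{f(x)}\quad$subject to$\quad x\in S$.\hfill ${\rm (P_\lambda)}$
\medskip

The problem (P) is KT-invex if and only if each KT point with multiplier $\lambda$ solves ${\rm (P_\lambda)}$. This is due to Martin \cite{mar85} for $n=1$ and to Osuna-G\'omez, Beato-Moreno and Rufi\'an-Lizana \cite{osu99} in general. Ivanov \cite[Theorem 9]{iva13} introduced the larger class of second-order KT-invex problems and characterized it by the same property of the second-order KT points. We use these two properties as definitions. The original definitions ask for certain kernels, on which no regularity is imposed, and they say little about what the problems look like. Three questions arise:

1) Is every KT-invex problem a convex problem in another geometry?

2) A second-order KT-invex problem may have nonoptimal KT points, and then it is convex in no geometry. How far from convex can it be?

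3) Do the answers depend on the number of objectives?

We answer these questions for nondegenerate problems. The main result, Theorem \ref{main}, concerns the second one: the whole difference between second-order invexity and convexity is carried by a closed set of measure zero. The complement of this set consists of finitely many convex problems, each with the same Pareto front as (P).

Section \ref{s2} contains a lemma on geodesics. In Section \ref{s3} we define nondegenerate problems and convex pieces, and show that a decomposition into convex pieces implies invexity. The converse takes three steps. In Section \ref{s4} we make the problem convex near its efficient set. In Section \ref{s5} we extend convexity along any vector field which increases all objectives. In Section \ref{s6} we construct such a field whose orbits fill almost all of $S$. In Section \ref{s7} we show that ordinary convexity, and even Riemannian convexity, can fail for three objectives.

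The relations between invex and convex transformable functions were studied in \cite{cra85,han87,pin94,cra99}. The closest global results known to us concern one function without constraints and without saddle points. Such a function is brought to a convex normal form by global versions of the Morse lemma; see Gr\"une, Sontag and Wirth \cite{gsw99}, and Boumal, Criscitiello and Rebjock \cite{bcr26}, who also allow manifolds of minimizers and prove that smooth Polyak-\L ojasiewicz functions on $\R^s$ are geodesically convex in some metric. Hamada et al.\ \cite{ham20} described the Pareto sets of strongly convex vector problems and asked for transformations which make a problem strongly convex. Levin, Kileel and Boumal \cite{lkb25} study the passage opposite to ours, from a given problem to a parametrization without spurious second-order points. That a second-order invex problem may hide a first-order one was noticed on an example in \cite[Example 2]{iva13}.

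\section{A Lemma on Geodesics}
\label{s2}

Inequalities between vectors are understood componentwise. We write $e=(1,\dots,1)$, $e_k$ for the unit vectors, and $A(x)=\{j\mid g_j(x)=0\}$. For a quadratic form, $Q>0$ means that $Q$ is positive definite. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at a point if some vector has a positive derivative on all active constraints.

By a connection we mean a smooth torsion-free affine connection. If $\Gamma^l$ are its Christoffel matrices in a chart, then the Hessian of a function $k$ is $\Hess k=D^2k-\sum_l(\partial_lk)\Gamma^l$, and $(k\circ\gamma)''=\Hess k(\gamma',\gamma')$ along every geodesic $\gamma$. If connections are combined by a partition of unity, then so are their Hessians.

We say that $k$ has a \emph{convex level} at a point if $\Hess k>0$ on $\ker dk$ there. By Finsler's lemma, a form which is positive definite on the kernel of a positive semidefinite form $Q$ becomes positive definite after a large multiple of $Q$ is added. Hence, if $k$ has a convex level at all points of a compact set, then $\Hess\exp(Kk)>0$ on this set for large $K$.

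\begin{lemma}\label{geod}
Let a connection be given near a compact connected set $D\subset X$, and let $\Hess F>0$ on $D$ for some smooth $F$. Suppose that $D$ is locally described by finitely many smooth inequalities $k\le0$ which satisfy MFCQ and have convex levels at the points of $D$ where they are active. Then any two points of $D$ are joined by a geodesic lying in $D$. If the connection comes from a Riemannian metric, then every shortest path in $D$ is a geodesic.
\end{lemma}
\begin{proof}
We first show that the geodesics $\gamma:[0,1]\to D$ form a compact set. Let $v$ and $\ell$ be the speed and the arc length of a nonconstant $\gamma$ in an auxiliary metric, and put $P=(F\circ\gamma)'$. There are constants $c,C>0$ with
\[
|d\log v/d\ell|\le C,\qquad dP/d\ell\ge cv.
\]
If $P(\ell+1)\le0$, then $dF/d\ell=P/v\le-c\exp(-C)$ at $\ell$. Similarly, $dF/d\ell\ge c\exp(-C)$ if $P(\ell-1)\ge0$. Since $F$ is bounded, the lengths are bounded. By the first inequality the speeds are bounded too, and compactness follows.

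By MFCQ, $\inte D$ is connected and dense in $D$. A geodesic in $D$ with endpoints in $\inte D$ lies in $\inte D$, because an active constraint cannot have a local maximum along it. The initial vectors of these geodesics therefore form an open subset of the tangent bundle, and $\gamma\mapsto(\gamma(0),\gamma(1))$ is a proper map from this set into $\inte D\times\inte D$.

Let $x$ minimize $F$ on $D$. Every geodesic loop at $x$ is constant. By compactness the loops at an interior point $x'$ close to $x$ have small initial vectors, so they are constant as well. Thus $(x',x')$ has exactly one preimage, which is regular. The map has degree one modulo two, and so it is onto. Boundary points are reached by passing to the limit.

In the Riemannian case, $D$ is given in a small convex ball by the convex functions $\exp(Kk)$. Hence it contains the short geodesic between any two of its points which are close enough. This proves the last claim.
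\end{proof}

\section{Nondegenerate Problems and Convex Pieces}
\label{s3}

A point $x\in S$ is a Fritz John point if
\begin{equation}\label{fj}
\sum_{i=1}^n\lambda_i\,df_i(x)+\sum_{j\in A(x)}\mu_j\,dg_j(x)=0
\end{equation}
for some nonzero $(\lambda,\mu)\ge0$. We put $\mu_j=0$ for $j\notin A(x)$, and denote by $H$ the Hessian of $\scalpr{\lambda}{f}+\scalpr{\mu}{g}$ at $x$. It does not depend on the connection.

\begin{definition}\label{nondeg}
We call {\rm (P)} nondegenerate if every Fritz John point $x$ satisfies the following two conditions.

{\rm (N1)} The covectors $d(f_i-f_n)$, $i<n$, and $dg_j$, $j\in A(x)$, are linearly independent at $x$.

{\rm (N2)} Either $x$ is stable, that is, $H>0$ on $\{\xi\mid\mu_j\,dg_j(\xi)=0\ \forall j\}$, or $x$ is a strict saddle, that is, $H(\xi,\xi)<0$ for some $\xi$ annihilated by all $df_i$ and all $dg_j$, $j\in A(x)$.
\end{definition}

For $n=1$, (N1) is the linear independence constraint qualification. Without constraints it is the rank assumption of Smale \cite{sma73}, used also in \cite{ham20}. It allows at most $s-n+1$ active constraints at a Fritz John point. Stability is Robinson's strong second-order sufficient condition \cite{rob80} for ${\rm (P_\lambda)}$, and (N2) is a vector form of the strict saddle property \cite{ge15,sun15}. The saddles need not be isolated.

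Condition (N1) implies $\lambda\ne0$. We normalize $\lambda\in\Lambda$. Then the multipliers are unique, and every linear relation between the covectors in (\ref{fj}) is a multiple of (\ref{fj}). By Gordan's theorem MFCQ holds on all of $S$. Thus $S$ is the closure of $S^\circ=\{x\mid g(x)<0\}$, and $S\setminus S^\circ$ has measure zero.

Since the multipliers are unique, a KT point is a second-order KT point in the sense of \cite{iva13} when $H(\xi,\xi)\ge0$ for all critical directions, that is, whenever $df_i(\xi)\le0$ for all $i$ and $dg_j(\xi)\le0$ for $j\in A(x)$. Such directions satisfy $\mu_j\,dg_j(\xi)=0$. So the second-order KT points are exactly the stable points. We denote their set by $\Sigma$. By the second-order necessary conditions \cite[Theorem 2]{iva13}, it contains all weak local Pareto minimizers, and in particular all local solutions of the weighting problems.

\begin{definition}\label{piece}
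A relatively open set $D\subset S$, together with a connection on a neighbourhood of $D$, is called a convex piece of {\rm (P)} if

{\rm (i)} $\Hess f_i>0$ on $D$ for every $i$;

{\rm (ii)} every $g_j$ has a convex level at the points of $D$ where it is active;

{\rm (iii)} any two points of $D$ are joined by a geodesic lying in $D$;

{\rm (iv)} $D$ contains a global solution of ${\rm (P_\lambda)}$ for every $\lambda\in\Lambda$.

\noindent
The piece is called Riemannian if the connection comes from a Riemannian metric and the geodesic in {\rm (iii)} can be chosen as a shortest path in $D$. It is called Euclidean if the connection is the flat connection of one chart $\Phi$ defined near $D$.
\end{definition}

For a Euclidean piece, $\Phi(D)$ is a convex subset of $\R^s$, and the functions $f_i\circ\Phi^{-1}$ are strictly convex on it.

\begin{theorem}\label{suff}
Let {\rm (P)} be nondegenerate. If convex pieces cover $S$, then {\rm (P)} is KT-invex. If they cover $S$ up to a set of measure zero, then {\rm (P)} is second-order KT-invex.
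\end{theorem}
\begin{proof}
Let $x$ be a KT point with multiplier $\lambda$, and put $F=\scalpr{\lambda}{f}$. Suppose that $x$ lies in a piece. Join it by a geodesic $\gamma$ to a solution of ${\rm (P_\lambda)}$ in that piece. Since $\gamma$ is feasible, (\ref{fj}) gives $(F\circ\gamma)'(0)\ge0$. The function $F\circ\gamma$ is convex, so $x$ solves ${\rm (P_\lambda)}$.

Now let the pieces cover almost all of $S$, and let $x\in\Sigma$. Then $x$ is a strict local solution of ${\rm (P_\lambda)}$. Choose a compact neighbourhood $Q$ of $x$ and $c>0$ such that $F\ge F(x)$ on $S\cap Q$ and $F>F(x)+c$ on $S\cap\partial Q$. The union of the pieces is dense in $S$, so some piece contains a point $y\in Q$ with $F(y)<F(x)+c$. On a geodesic from $y$ to a solution $z$ of ${\rm (P_\lambda)}$ we have $F\le F(y)$. Hence the geodesic stays in $Q$, and $F(z)\ge F(x)$.
\end{proof}

\begin{example}\rm
The function $(x_1^2-1)^2+2x_2^2$ on $\R^2$, which occurs in \cite[Example 2]{iva13}, has two global minimizers and a strict saddle. The half-planes $x_1>0$ and $x_1<0$ are Euclidean pieces with the chart $(x_1^2,x_2)$.
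\end{example}

\begin{example}\rm
The converse of Theorem \ref{suff} needs some nondegeneracy. The only critical point of $f=x_1^4-x_1^2x_2^2+x_2^4$ is its minimizer $0$. For every connection, $\Hess f(e_2,e_2)=-2x_1^2+O(|x_1|^3)$ at $(x_1,0)$. So $f$ is convex near $0$ for no connection.
\end{example}

\section{Convexity Near the Efficient Set}
\label{s4}

In this section and the next one, (P) is nondegenerate and second-order KT-invex. Then $\Sigma$ is the set of weakly efficient points. Let $v(\lambda)$ be the optimal value of ${\rm (P_\lambda)}$, which is continuous on $\Lambda$, and put
\[
G(x)=\min_{\lambda\in\Lambda}\,[\scalpr{\lambda}{f(x)}-v(\lambda)].
\]
On $S$ the function $G$ is nonnegative and vanishes exactly on $\Sigma$. The sets $S\cap\{G\le\delta\}$ are compact, so they shrink to $\Sigma$ as $\delta\to0$.

Fix a complete Riemannian metric on $X$. A bounded smooth vector field $V$ on $X$ will be called an \emph{ascent field} if at every point $x$ with $V(x)\ne0$ we have $Vf_i>0$ for all $i$ and, when $x\in S$, also $Vg_j>0$ for $j\in A(x)$. Such a field is complete, and its backward flow maps $S$ into $S$.

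There is an ascent field whose zeros in $S$ are exactly the KT points. Indeed, at every other point of $S$ Gordan's theorem gives a vector which satisfies the required inequalities, and they persist nearby. It remains to add countably many such local fields, multiplied by bump functions and by sufficiently small constants.

\begin{definition}
A core consists of a smooth function $\rho$ on $X$ and a connection near $N=S\cap\{\rho\le0\}$ with the following properties. The covector $d\rho$ is everywhere a combination of the $df_i$ with positive coefficients. The set $N$ is compact and contains no strict saddle, and $\rho<0$ on $\Sigma$. Conditions {\rm (i)} and {\rm (ii)} hold on $N$, and $\rho$ has a convex level at all points of $B=S\cap\{\rho=0\}$.
\end{definition}

\begin{theorem}\label{core}
Every component of $\Sigma$ contains a solution of each weighting problem, and a core exists. If $n\le2$, then its connection can be taken from a Riemannian metric. It can be taken from one chart if $n=1$, or if $n=2$ and $\mu_j>0$ for all $x\in\Sigma$, $j\in A(x)$.
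\end{theorem}
\begin{proof}
1) \emph{Local charts.} By (N1) the multipliers are locally Lipschitz functions of $x\in\Sigma$. Replace $g_j$ by $(\exp(Kg_j)-1)/K$. This changes neither $S$, nor the multipliers, nor (ii), and it adds $K\sum_j\mu_j\,dg_j^2$ to $H$. By Finsler's lemma and compactness we may assume that $H>0$ at all points of $\Sigma$.

Let $x\in\Sigma$. The coefficients in (\ref{fj}) have a nonzero sum. Hence the functions $f_i-f_n$ $(i<n)$ and $g_j-f_n$ $(j\in A(x))$ have independent differentials, and we can complete them to a chart. In this chart all $f_i$ and all $g_j$, $j\in A(x)$, have the same second derivative, equal to $H/(1+\sum_j\mu_j)$ at $x$. Restrict the chart to a ball around $x$ on which these functions are strongly convex and the other constraints are negative. We call it a \emph{standard chart}.

Every KT point in this ball solves its weighting problem on the ball, so it belongs to $\Sigma$. Conversely, for $\lambda'\in\Lambda$ close to the multiplier of $x$, the problem ${\rm (P_{\lambda'})}$ has a unique solution on the ball, which depends continuously on $\lambda'$. Thus the multiplier map $\Sigma\to\Lambda$ is a local homeomorphism. As $\Sigma$ is compact, it is a finite covering, and it maps each component of $\Sigma$ homeomorphically onto $\Lambda$.

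If $n=1$, then $\Sigma$ is finite. The function $\rho=f-\min_Sf-\delta$ with small $\delta>0$ forms a core with the standard charts, taken with disjoint domains and images.

2) \emph{Arbitrary $n$.} Combine the flat connections of the standard charts by a partition of unity. We obtain a connection $\nabla$ on a neighbourhood $O$ of $\Sigma$ which contains no strict saddle. It satisfies (i) and (ii) on $S\cap O$, and $\Hess(f_i-f_n)=0$. Take $\delta>0$ with $S\cap\{G\le\delta\}\subset O$. Choose finitely many positive vectors $\lambda^k\in\Lambda$ such that the functions $G_k=\scalpr{\lambda^k}{f}-v(\lambda^k)$ satisfy $\min_kG_k<\delta/2$ on $\Sigma$, and put
\[
\rho=-K^{-1}\log\sum_k\exp(-KG_k)-\delta/2 .
\]
Then $\rho<0$ on $\Sigma$, and $N\subset\{G\le\delta\}$ for large $K$. Let $V$ be an ascent field without zeros on $B$. Subtracting $C|\xi|^2V$ from $\Gamma(\xi,\xi)$ adds $C(Vk)|\xi|^2$ to the Hessian of every function $k$. This preserves (i) and (ii), and gives $\Hess\rho>0$ on $B$ for large $C$.

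3) \emph{The efficient arcs for $n=2$.} Write $f_1=h+u$ and $f_2=h-u$. Then $\scalpr{\lambda}{f}=h-\kappa u$ with $\kappa=\lambda_2-\lambda_1\in[-1,1]$. For nearby points $x,x'\in\Sigma$, adding the two inequalities of quadratic growth in a standard chart gives
\begin{equation}\label{mono}
(\kappa'-\kappa)(u(x')-u(x))\ge c_0|x'-x|^2,\qquad c_0>0.
\end{equation}
Since $\kappa$ is locally Lipschitz in $x$, each component of $\Sigma$ is an arc with a Lipschitz parametrization by $u$, along which $\kappa$ increases strictly. The convex function $\varphi(u)=\max_{\lambda}[\kappa u+v(\lambda)]$ satisfies $G=h-\varphi(u)$. On each arc we have $h=\varphi(u)$ and $\varphi'(u)=\kappa$. So all arcs have the same parameter interval $[u_0,u_1]$. The function $\varphi$ is strictly convex there, and has slopes $-1$ and $1$ outside.

We shall use $\rho_0=h-\psi(u)$, where $\psi$ is smooth and
\begin{equation}\label{psi}
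|\psi'|<1\text{ on }\R,\qquad\psi=\varphi\text{ at }u_0,u_1,\qquad\varphi<\psi<\varphi+\delta\text{ on }(u_0,u_1).
\end{equation}
Then $d\rho_0$ is a positive combination of $df_1$ and $df_2$. The set $N_0=S\cap\{\rho_0\le0\}$ contains $\Sigma$, and on it $G\le\delta$ and $u_0\le u\le u_1$. It suffices to obtain, for a small $\delta$, conditions (i) and (ii) on $N_0$ and $\Hess\rho_0>0$ on $S\cap\{\rho_0=0\}$. By compactness, $\rho_0$ minus a small positive constant then defines a core. We can work near each arc separately.

4) \emph{A Riemannian core for $n=2$.} The covector $du$ is parallel for $\nabla$. Complete it to a basis $du,\theta^2,\dots,\theta^s$ which is parallel along the arc. This requires solving a linear differential equation with bounded measurable coefficients. For each $a\ge2$ prescribe along the arc a 2-jet whose value is $\int\theta^a$, whose differential is $\theta^a$, and whose $\nabla$-Hessian is zero. In local coordinates its components $J_0,J_1,J_2$ are continuous, and $dJ_0=J_1\,dx$, $dJ_1=J_2\,dx$ along the arc. The length of a subarc is at most a constant times the distance between its endpoints. Hence integration gives, uniformly for $x,y$ on the arc,
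\begin{align*}
J_1(y)&=J_1(x)+J_2(x)(y-x)+o(|y-x|),\\
J_0(y)&=J_0(x)+J_1(x)(y-x)+\tfrac12J_2(x)(y-x,y-x)+o(|y-x|^2).
\end{align*}
By Whitney's extension theorem \cite{whi34}, continuous jets on a compact set which satisfy these relations are the jets of a $C^2$ function $w^a$. The map $(u,w)$ is regular and injective on the arc, so it is a chart near it. Its flat connection agrees with $\nabla$ on the arc. After a $C^2$-small change we may assume that $w$ is smooth. On the arc we still have $D^2h>0$, and $D^2g_j>0$ for active $j$.

Let $w=c(u)$ be the equation of the arc. For small $\delta$ and $(u,w)\in N_0$, the function $h$ and the constraints active at $(u,w)$ are strongly convex on the segment from $(u,c(u))$ to $(u,w)$. Put $Ek=\scalpr{w-c(u)}{\partial_wk}$. Convexity gives
\begin{equation}\label{radial}
Eh\ge h-\varphi(u)\ge0,\qquad Eg_j\ge0\ \text{ for active }j\qquad\text{on }N_0.
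\end{equation}
Choose $\psi$ in (\ref{psi}) affine near $u_0$ and $u_1$. For instance, round off a fine polygon inscribed in the graph of $\varphi$. Then $\psi''\le C(\psi-\varphi)$ on $[u_0,u_1]$ for some $C>0$. Following Eisenhart's way of turning a force into a metric \cite{eis28}, consider
\[
|dw|^2+\bigl(R+C|w-\tilde c(u)|^2\bigr)\,du^2,
\]
where $\tilde c$ is smooth and uniformly close to $c$. We have $\Gamma^w_{uu}=-C(w-\tilde c(u))$, and the other Christoffel symbols are $O(1/R)$. Choosing first $\tilde c$ and then $R$, we make $\Hess k$ arbitrarily close on $N_0$ to
\[
D^2k+C(Ek)\,du^2
\]
for each of the functions $k=f_i,g_j,\rho_0$. By (\ref{radial}) this form is positive definite for $f_1$, $f_2$ and the active constraints. For $k=\rho_0$, at the points of $S$ where $\rho_0=0$, it is at least $D^2h+[C(\psi-\varphi)-\psi'']\,du^2>0$.

5) \emph{A Euclidean core under strict complementarity.} Now the set $A(x)=A$ is constant along the arc. Put $z_j=-g_j$ for $j\in A$. The points of the arc are nondegenerate minimizers of $h$ on the manifolds $\{z=0,\ u=\text{const}\}$. By the implicit function theorem the arc is smooth and continues a little beyond its ends. The Morse lemma with the parameter $u$, followed by Hadamard's lemma in $z$, gives a chart $(u,y,z)$ near the arc in which
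\[
h=\tilde\varphi(u)+|y|^2+\sum_{j\in A}z_ja_j(u,y,z).
\]
Here $\tilde\varphi=\varphi$ on $[u_0,u_1]$, $\tilde\varphi''>0$ by (\ref{mono}), and $a_j=\mu_j>0$ on the arc. Replace $z_j$ by $\zeta_j=\log(1+z_ja_j)$. Then $S=\{\zeta\ge0\}$ near the arc, and
\[
h=\tilde\varphi(u)+|y|^2+\sum_{j\in A}(\exp\zeta_j-1).
\]
For small $\delta'>0$ the function $\psi=\varphi+\delta'(u-u_0)(u_1-u)$ on $[u_0,u_1]$ extends to a function satisfying (\ref{psi}). The second derivatives of $f_1$, $f_2$ and $\rho_0$ are positive definite on $N_0$.

Finally, use $\zeta_j+\eps(u^2+|y|^2+|\zeta|^2)$ as a coordinate instead of $\zeta_j$. For small $\eps>0$ the previous inequalities survive, and $D^2(-\zeta_j)=2\eps I+O(\eps^2)>0$. Since $g_j$ is a positive function times $-\zeta_j$, condition (ii) holds.
\end{proof}

\section{Extension of Convexity Along Ascent Fields}
\label{s5}

Fix a core. Let $V$ be an ascent field without zeros on $B$, and let $\Psi_t$ be its flow. Since $V\rho>0$ wherever $V\ne0$, an orbit meets the hypersurface $M=\{\rho=0,\ V\ne0\}$ at most once, and does so transversally. Thus $(b,t)\mapsto\Psi_t(b)$ identifies $M\times\R$ with an open subset of $X$. For $T>0$ put
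\[
U(V)=\{\rho<0\}\cup(M\times\R),\qquad U_T(V)=\Psi_T(\{\rho\le0\}).
\]
The first set is open and the second one is closed. If $(b,t)\in S$ and $t\ge0$, then $b\in B$. Hence the sets $S_T=S\cap U_T(V)$ are compact, and their union is $S\cap U(V)$.

We make the problem convex on $S\cap U(V)$ by pressing everything outside the core into a thin layer along $B$.

\begin{theorem}\label{squeeze}
The set $S\cap U(V)$ has finitely many components, and each of them is a convex piece. The pieces are Riemannian (Euclidean) if the connection of the core comes from a metric (from a chart).
\end{theorem}
\begin{proof}
1) \emph{The Hessians after compression.} Rescaling the constraints as before, we may assume that $\Hess g_j>0$ on $N\cap\{g_j=0\}$. Write a tangent vector as $\xi=(\beta,\alpha)$, where $\beta$ is tangent to $M$ and $\alpha=dt(\xi)$. Near $M$ the function $t$ is a positive function times $\rho$. Therefore there are $\eps,c,C_0>0$ such that the connection is defined on $B\times[0,\eps]$ and there
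\begin{equation}\label{time}
\Hess t(\xi,\xi)\ge c|\beta|^2-C_0\alpha^2 .
\end{equation}
Let $a\ge0$ be a smooth function vanishing for $t\le0$, which will be chosen below. Put
\[
p(t)=\exp\int_0^ta,\qquad\sigma(t)=\int_0^t\frac1p,\qquad q=ap^2 .
\]
We shall have $\sigma<\eps$. Define $\Phi(b,t)=(b,\sigma(t))$, and let $\Phi$ be the identity on $\{\rho<0\}$. It is a diffeomorphism of $U(V)$ onto an open set. We pull back the connection of the core by $\Phi$.

Let $k$ be one of the functions $f_i$, $g_j$. Denote by $E_k$ the set of $(b,t)\in S$ with $t\ge0$, where for $k=g_j$ we require also $g_j=0$. It is a closed subset of $B\times[0,\infty)$ on which $k_t=Vk>0$. We need $\Hess(k\circ\Phi^{-1})>0$ on $\Phi(E_k)$.

The first two derivatives of $\sigma^{-1}$ at $r=\sigma(t)$ are $p(t)$ and $q(t)$. Cover $B$ by finitely many compact coordinate patches of $M$, with coordinates $b_l$. By the chain rule, $\Hess(k\circ\Phi^{-1})(\xi,\xi)$ equals
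\begin{equation}\label{form}
D^2k\bigl((\beta,p\alpha),(\beta,p\alpha)\bigr)+\sum_lk_{b_l}\Hess b_l(\xi,\xi)+k_t\bigl[q\alpha^2+p\Hess t(\xi,\xi)\bigr].
\end{equation}
The derivatives of $k$ are taken at $(b,t)$, and the Hessians of the coordinates at $(b,r)$. For the moment regard $p\ge1$, $q\ge0$ and $0\le r\le\min(t,\eps)$ as free parameters. The form increases with $q$.

On each compact part of $E_k$ the first two terms of (\ref{form}) are bounded in absolute value by a constant times $k_t(|\beta|^2+p^2\alpha^2)$. By (\ref{time}) there is a continuous increasing function $C(t)>1$ such that (\ref{form}) is positive definite whenever
\medskip

(a) $p\ge C(t)$ and $q\ge C(t)p^2$.
\medskip

Next let $t=r=0$. For $p=1$, $q=0$ the form is $\Hess k>0$. For any $p\ge1$ its restriction to $\alpha=0$ is $\Hess k+(p-1)k_t\Hess t>0$. By Finsler's lemma there is $Q$ such that the form is positive definite for $p\le C(1)$, $q=Q$. By compactness and continuity there is $\eta\in(0,1)$ such that (\ref{form}) is positive definite also in the cases
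\medskip

(b) $t\le\eta$ and $p\le1+\eta$;

(c) $t\le\eta$, $p\le C(1)$ and $q\ge Q$.
\medskip

\noindent
We take the same $C$, $Q$, $\eta$ for all $k$.

2) \emph{The choice of $a$.} Let $\bar a$ be a smooth increasing function on $[0,\infty)$ with
\[
\bar a(t)\ge\max\{Q,\ C(t),\ 2/\eps,\ (2/\eta)\log C(t+1)\}.
\]
Choose $0<t_0<\min(\eta,\eps)/2$ with $\exp(t_0\bar a(1))\le1+\eta$. Let $0\le a\le\bar a$, with $a=\bar a$ for $t\ge t_0$. Then $\sigma\le t_0+\eps/2<\eps$. For $t\le t_0$ we are in case (b). For $t\ge t_0$ we have $q\ge Q$ and $q\ge C(t)p^2$. If $t_0\le t\le\eta$, then (c) applies when $p\le C(1)$, and (a) applies otherwise. If $t\ge\eta$, then $\log p(t)\ge\int_{t-\eta/2}^t\bar a\ge\log C(t)$, and (a) applies. This proves (i) and (ii) on $S\cap U(V)$.

3) \emph{Geodesics and solutions.} The sets $N$ and $S_T$ arise by adding the inequality $t\le0$, respectively $t\le T$, to the constraints. MFCQ holds, since $V$ is a suitable vector where the new inequality is active. In particular $N$ is locally connected and has finitely many components. The backward flow, stopped at $N$, retracts $S_T$ and $S\cap U(V)$ onto $N$. So the components of these three sets correspond to each other.

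By (\ref{time}), $t$ has a convex level in the new connection at every feasible point with $t\ge0$. Lemma \ref{geod} with $F=f_1$, applied to the components of $S_T$, gives (iii). Moreover, $t$ has no positive interior maximum along a nonconstant feasible geodesic. In the Riemannian case it follows that a shortest path in $S_{T'}$, $T'>T$, between two points of $S_T$ lies in $S_T$. Hence a shortest path in $S_T$ is shortest in $S\cap U(V)$.

A minimizer of $\rho$ on a component of $N$ is a local minimizer of $\rho$ on $S$. It is therefore a KT point of (P), and so it lies in $\Sigma$. Thus every component of $N$ contains a component of $\Sigma$, and (iv) follows from Theorem \ref{core}.
\end{proof}

\section{Second-Order KT-Invexity and Convexity Almost Everywhere}
\label{s6}

For one objective without constraints, the stable manifold theorem shows that gradient descent reaches the core from almost every point. For several objectives the saddles come in continuous families, and there is no distinguished gradient. We build a suitable field by successive local changes. The argument is in the spirit of Brown's construction of a dense cell in a manifold \cite{bro62}, but here the cell may grow only in directions of ascent.

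\begin{lemma}\label{full}
Let {\rm (P)} be nondegenerate and second-order KT-invex, and let a core be fixed. Then there is an ascent field $V$ without zeros on $B$ such that $S\setminus U(V)$ has measure zero.
\end{lemma}
\begin{proof}
Let $\nu$ be a finite measure on $X$ with a smooth positive density. A \emph{state} is a pair $(V,T)$, where $V$ is an ascent field without zeros on $B$ and $T>0$. A state $(V',T')$ \emph{extends} $(V,T)$ if $V'=V$ on $U_T(V)$ and $T'\ge T+1$. In this case $U_T(V)=U_T(V')\subset U_{T'}(V')$, and $S\cap U_T(V)\subset\inte U_{T'}(V')$.

Call an open set $W\subset S^\circ$ \emph{absorbable} if for every $\eps>0$ every state has an extension with $\nu(W\setminus U_{T'}(V'))<\eps$. Successive extensions show that finite unions of absorbable sets are absorbable. So are countable unions, because $\nu$ is finite. By Lindel\"of's theorem there is a largest absorbable set $W^*$. It contains $S^\circ\cap\{\rho<0\}$.

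1) \emph{If a smooth path in $S^\circ$ starts in $W^*$, and all $f_i$ have positive derivatives along it, then it ends in $W^*$.}

The path is embedded. It lies in a box $\Omega=Y\times(0,1)\subset S^\circ$, relatively compact in a chart with coordinates $(y,\theta)$, such that $\xi=\partial/\partial\theta$ satisfies $\xi f_i>0$ and $Y\times(0,\theta_0)\subset W^*$ for some $\theta_0>0$. We show that $\Omega$ is absorbable.

Extend a given state to a state $(V,T)$ for which $U_T=U_T(V)$ contains all of $Y\times(0,\theta_0)$ except a set of very small measure. By Fubini's theorem, every point of $\Omega$ outside a set of measure less than $\eps/2$ lies in $U_T$ or above a point of $U_T$ on the same line $y=\text{const}$. In $\Omega$ the boundary of $U_T$ is the smooth hypersurface $t=T$. By Sard's theorem almost every line is transversal to it.

For a point $x\in\Omega\setminus U_T$ above $U_T$, let $x_-$ be the highest point of $U_T$ below $x$. The points $x$ with $\xi t>0$ at $x_-$ form an open set, on which $x_-$ is continuous. Choose a compact subset $Q$ of this set with $\nu(\Omega\setminus(U_T\cup Q))<\eps$. The union $\hat Q$ of the segments $[x_-,x]$, $x\in Q$, is compact, and $\xi t>0$ on $\hat Q\cap U_T$. Hence there is $\eta>0$ such that $\xi t>0$ at all points of $\hat Q$ in the layer $\mathcal L=S\cap\{T\le t\le T+\eta\}$.

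Take a smooth function $\chi:X\to[0,1]$ equal to one on $\hat Q\setminus\inte U_{T+\eta/2}$. Let its support be a compact subset of $\Omega\setminus U_T$ which avoids the points of $\mathcal L$ where $\xi t\le0$. Then $V'=(1-\chi)V+\chi\xi$ is an ascent field, $V'=V$ on $U_T$, and $V't>0$ on the compact set $\mathcal L$. The backward $V'$-orbit of a point of $Q$ follows its segment until it is in $\mathcal L$. Then it crosses $\mathcal L$ into $U_T$ and goes on to $\{\rho<0\}$. So $Q\subset U_{T'}(V')$ for large $T'$, and $\Omega$ is absorbable.

2) \emph{The closed set $Z=S\setminus W^*$ has measure zero.}

Assume the contrary, and let $Z_0\subset Z$ be the support of the restriction of $\nu$ to $Z$. Let $x$ minimize $f_1+\dots+f_n$ on $Z_0$. We have $x\notin\Sigma$, because $Z\cap\{\rho<0\}\subset S\setminus S^\circ$. By 1), a smooth path in $S^\circ$ which starts in $Z$, and along which all $f_i$ have negative derivatives, ends in $Z$. There are two cases.

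Suppose that $x$ is not a KT point. In a chart, choose a constant vector $\xi$ along which all $f_i$ and all $g_j$, $j\in A(x)$, have negative derivatives near $x$. For small $\eps>0$, translation by $\eps\xi$ maps the part of $Z\cap S^\circ$ near $x$ into $Z$. Hence $x+\eps\xi\in Z_0$, contrary to the choice of $x$.

Suppose that $x$ is a strict saddle, and let $\xi$ be as in (N2). We may assume $\lambda_1>0$. Then $f_2,\dots,f_n$ and $g_j$, $j\in A(x)$, have independent differentials, and we complete them to a chart. Regard $\xi$ as a constant field in it. These functions are constant along $\xi$, while
\[
\xi f_1(x)=0,\qquad\xi\xi f_1(x)=H(\xi,\xi)/\lambda_1<0 .
\]
Near $x$ the set $\{\xi f_1=0\}$ is a hypersurface, so it has measure zero. Replacing $\xi$ by $-\xi$ if necessary, we may assume that $Z'=Z\cap S^\circ\cap\{\xi f_1<0\}$ has positive measure in every neighbourhood of $x$.

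Fix a small $\eps>0$. For $y\in Z'$ near $x$, the segment from $y$ to $y+\eps\xi$ lies in $S^\circ$, and $\xi f_1<0$ on it by concavity. An arbitrarily small tilt of this segment makes the coordinates $f_2,\dots,f_n$ decrease too. As $Z$ is closed, $y+\eps\xi\in Z$. Hence $x+\eps\xi\in Z_0$. At this point $f_1$ is smaller than at $x$ and the other objectives are the same, which is again a contradiction.

3) \emph{Passage to the limit.} Choose states $(V_k,T_k)$, each extending the previous one, with $\nu(W^*\setminus U_{T_k}(V_k))\to0$. The fields $V_k$ define one smooth field on the open set $W=\bigcup_k\inte U_{T_k}(V_k)$. Multiply it by a positive function which decays so fast that the product, extended by zero, is a bounded smooth field $V$ on $X$. This is an ascent field without zeros on $B$. Backward orbits from $S\cap U_{T_k}(V_k)$ stay in this compact subset of $W$ and are only reparametrized. So $U(V)$ contains all these sets, and their union has full measure in $S$ by 2).
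\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let {\rm (P)} be nondegenerate. Then {\rm (P)} is second-order KT-invex if and only if $S$ is the disjoint union of finitely many convex pieces and a closed set of measure zero. In this case there is one piece for each component of the set of weakly efficient points. The pieces can be chosen Riemannian if $n\le2$. They can be chosen Euclidean if $n=1$, or if $n=2$ and strict complementarity holds for the constraints at all weakly efficient points.
\end{theorem}
\begin{proof}
A decomposition implies second-order KT-invexity by Theorem \ref{suff}. Conversely, take a core from Theorem \ref{core} and a field from Lemma \ref{full}, and apply Theorem \ref{squeeze}. The pieces so obtained cover $\Sigma$, and each of them contains a component of $\Sigma$. A piece cannot contain two components, since by (i) and (iii) it contains only one solution of a given weighting problem.
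\end{proof}

\begin{theorem}\label{first}
Let {\rm (P)} be nondegenerate. Then {\rm (P)} is KT-invex if and only if every component of $S$ is a convex piece. The pieces can be chosen Riemannian or Euclidean in the same cases as in Theorem \ref{main}.
\end{theorem}
\begin{proof}
Sufficiency is contained in Theorem \ref{suff}. Let (P) be KT-invex. Then all KT points lie in $\Sigma$. Take a core and an ascent field $V$ which vanishes in $S$ only on $\Sigma$. For $x\in S$, the function $Vf_1$ has a positive lower bound on the compact set $S\cap\{\rho\ge0,\ f_1\le f_1(x)\}$. So the backward orbit of $x$ enters $\{\rho<0\}$. Thus $S\subset U(V)$, and Theorem \ref{squeeze} applies.
\end{proof}

In particular, a nondegenerate scalar KT-invex program with a connected feasible set becomes, after one diffeomorphism, the minimization of a strictly convex function over a convex set. The number of constraints is arbitrary. These are existence results: the maps in Theorem \ref{squeeze} may be very badly conditioned.

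\section{Problems with Three or More Objectives}
\label{s7}

The restriction $n\le2$ in Theorems \ref{main} and \ref{first} cannot be removed. Near its efficient set our example is a proper multiclass loss. The canonical link \cite{rws12} makes such a loss locally convex, so the obstruction is a global one. We use the theorem of van Kampen and Flores \cite{mat03}: for every continuous map of the graph $K_{3,3}$ into the plane, the images of two edges without a common vertex intersect.

\begin{theorem}\label{three}
For all $n\ge3$ and $s\ge n-1$ there is a nondegenerate unconstrained KT-invex problem on $\R^s$ with $n$ objectives which has no Euclidean piece. For $n=3$, $s=2$ it has no Riemannian piece either.
\end{theorem}
\begin{proof}
1) \emph{Construction.} Consider the vectors
\[
b_1=(-1,2,\tfrac12),\qquad b_2=(\tfrac12,-1,2),\qquad b_3=(2,\tfrac12,-1),
\]
completed by zeros to vectors in $\R^n$. With indices modulo 3,
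\begin{equation}\label{cyc}
b_k+2b_{k+1}=\tfrac92e_{k+2}.
\end{equation}
Let $\delta>0$ be small. Take a smooth concave function $\pi$ with $\pi=0$ on $[-2\delta,\infty)$ and $\pi'=1$ on $(-\infty,-3\delta]$. For $x\in\R^n$ put
\[
\omega(x)=\sum_{k=1}^3\pi(\scalpr{b_k}{x})-\delta|x|^2,\qquad W(x)=-\frac6\delta\sum_{i=1}^n\pi(4x_i).
\]
The function $\omega$ is strongly concave. The function $W$ is convex and nonnegative, and it vanishes near $\Lambda$. On $X=\{x\in\R^n\mid\sum_ix_i=1\}\times\R^{s-n+1}\cong\R^s$ define
\[
f(x,y)=\omega'(x)+\bigl[\omega(x)-\scalpr{x}{\omega'(x)}+W(x)+|y|^2\bigr]e,
\]
where $\omega'$ is the gradient. For $\lambda\in\Lambda$ we get
\[
\scalpr{\lambda}{f}=\omega(x)+\scalpr{\omega'(x)}{\lambda-x}+W(x)+|y|^2\ge\omega(\lambda),
\]
with equality at $(\lambda,0)$. At every other point the derivative of this function in the direction $(\lambda-x,-y)$ is
\[
\omega''(x)(\lambda-x,\lambda-x)+dW(x)(\lambda-x)-2|y|^2<0.
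\]
So $(\lambda,0)$ is the only KT point with multiplier $\lambda$, and the problem is KT-invex. At this point $H=-\omega''+2|dy|^2>0$, and the covectors $d(f_i-f_n)=\omega''(e_i-e_n,\cdot)$ are independent on $X$. Thus the problem is nondegenerate.

With $t_k=\scalpr{b_k}{x}$ we have
\[
f=\sum_k\pi'(t_k)b_k-2\delta x+\Bigl[\sum_k\bigl(\pi(t_k)-t_k\pi'(t_k)\bigr)+\delta|x|^2+W(x)+|y|^2\Bigr]e,
\]
where $0\le\pi'\le1$ and $0\le\pi(t)-t\pi'(t)\le3\delta$. Each $f_i$ is therefore coercive. If some $x_i\le-\delta$, then $W\ge6$ and $f_1>3$. Otherwise $x$ is bounded, and by (\ref{cyc}) at most one $t_k$ is below $-2\delta$. Consequently,
\begin{equation}\label{tripod}
f_1\le3\quad\Rightarrow\quad f=\theta b_k+re+O(\delta)\ \text{ for some }k,\ \theta\in[0,1],\ r\ge0 .
\end{equation}
Here and below the constants in $O(\delta)$ depend only on $n$. At the points $p_k=(e_k,0)$ we have $f(p_k)=b_k+O(\delta)$.

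Call a point \emph{central} if $f=O(\delta)$ there. Where $f_1\le3$, relation (\ref{tripod}) has two consequences. At most one of $f_1,f_2,f_3$ is below $-O(\delta)$. If two of them are at most $O(\delta)$, then the point is central.

2) \emph{The obstruction.} Every convex piece contains $p_1,p_2,p_3$. If the piece is Euclidean, let $Y$ be the convex hull of these points in its chart. If it is Riemannian and $s=2$, let $Y$ be the piece itself. In both cases $Y$ is a subset of a plane with a distance $d$, and any two of its points are joined by a shortest path along which all $f_i$ are convex. We parametrize these paths on $[0,1]$ with constant speed. By convexity, $f_1\le3$ on all paths used below.

Let $\ell_k=d(p_k,p_{k+1})$ and $L=\ell_1+\ell_2+\ell_3>0$. Let $z_k$ be the point with parameter $2/3$ on the path from $p_k$ to $p_{k+1}$. The triangle inequality gives
\begin{equation}\label{far}
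\sum_kd(z_{k-1},z_k)\ge\sum_k\bigl[d(p_k,z_k)-d(p_k,z_{k-1})\bigr]=\sum_k\frac{2\ell_k-\ell_{k-1}}3=\frac L3 .
\end{equation}
By convexity and (\ref{cyc}), $f(z_k)\le\frac32e_{k+2}+O(\delta)$, so $z_k$ is central.

Fix $k$, and let $c_1=z_{k-1}$, $c_3=z_k$. Let $c_2$ be the midpoint of the path between them, which is also central. Join each $c_a$ to each $p_i$. These nine paths have lengths at most $2L$. By the theorem of van Kampen and Flores there are $a\ne a'$ and $i\ne i'$ such that the paths from $c_a$ to $p_i$ and from $c_{a'}$ to $p_{i'}$ have a common point $z$, say with parameters $\theta$ and $\theta'$. By convexity,
\[
f(z)\le\theta b_i+O(\delta),\qquad f(z)\le\theta'b_{i'}+O(\delta).
\]
In particular, $f_i(z)\le-\theta+O(\delta)$ and $f_{i'}(z)\le-\theta'+O(\delta)$. So one of $\theta,\theta'$ is $O(\delta)$. Then $z$ is central, and the other parameter is $O(\delta)$ as well. It follows that
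\[
d(z_{k-1},z_k)\le2d(c_a,c_{a'})\le4L(\theta+\theta')=O(\delta)L .
\]
This holds for every $k$, which contradicts (\ref{far}) when $\delta$ is small.
\end{proof}

Two cases are not decided here: whether Euclidean pieces always exist for $n=2$ without strict complementarity, and whether Riemannian pieces can fail to exist when $n\ge3$ and $s\ge3$.

\end{document}
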